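# Joint Goal and Gain Identification for Planar Multirobot Systems with Distinct Goals: An Exact Condition for Almost Every Initial Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when an observer can recover both the goal and the gain of a robot in a planar team that avoids collisions using control barrier function quadratic programs. Earlier conditions treat the two parameters separately, assume excitation whenever a constraint is active, and require the robot's neighbors to be measured. We consider teams of any size with known safety constraints, arbitrary positive gains and pairwise distinct goals. For a fixed horizon and almost every safe initial configuration, we prove that a robot's goal and gain are jointly identifiable if and only if it has at most one active constraint at some instant. The team's positions then determine these parameters globally, and the robot's own positions determine them locally, with all other positions, goals and gains unknown. Otherwise, an open set of goals and gains produces exactly the same motion. We also give a graph condition under which one robot's motion locally reveals the parameters of unmeasured robots. Finally, at a generic configuration with one active constraint, we show that small position errors $\rho$ over a short window $\tau$ leave a local parameter uncertainty of exact order $\rho/\tau^3$.

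## 1 Introduction

Robot teams used for coverage, exploration and transport often combine a task controller with an optimization that prevents collisions [1]. Task inference reverses this process: an observer watches the robots and tries to recover the parameters of their tasks. We take the position of such an observer. Each robot moves towards its own goal with its own gain, and we ask which of these parameters the motion gives away.

Grover, Liu and Sycara [2] studied this question through excitation conditions. Their Theorems 2, 3, 5 and 6 concern the goal when the gain is known, and the gain when the goal is known. Identification succeeds when no constraint is active. With one independent active constraint, they require the bearing to the neighbor to vary. With two, the regressor vanishes, and they note that failure of all estimators still needs a formal analysis. Whether the team actually produces the required excitation is not decided there. Moreover, their conditions do not suffice when both parameters are unknown (section 7).

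Later work bounds the parameters using the KKT inequalities [3], and fits task and constraint parameters to trajectories [4]. Nguyen, Li, Qu and Tomlin [5] recover an unknown obstacle from a filtered action, given the nominal action. In our problem the nominal action is itself unknown. Graph conditions for identification from partial measurements are known for linear networks [6] and for networks with generic analytic nonlinearities [7]. Those results use external inputs and a fixed graph. A robot team has no external input, and its graph switches.

Our main result, Theorem 12, is an exact condition for planar teams with pairwise distinct goals. It holds for almost every initial configuration and strengthens [2] in four ways:

1. Goal and gain are identified together, and the active constraints may switch.
2. Excitation is proved rather than assumed. One instant with at most one active constraint suffices.
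3. The same condition is necessary for every estimator.
4. For local identification, only the robot itself has to be measured. Under a graph condition, its motion also locally determines the parameters of unmeasured robots.

Section 2 recalls interval excitation, section 3 describes the controller, and section 4 defines the identification problems. In section 5 we use the KKT conditions to reduce the closed loop to rational differential equations, which may be studied at complex configurations. Section 6 treats each number of active constraints and combines the cases. Section 7 gives examples showing that neither the null set nor the assumption of distinct goals can be dropped. Section 8 concludes.

## 2 Excitation based Parameter Identification

Suppose that an observer measures $y(t)=\Psi(t)\cdot\theta$ and knows $\Psi(t)\in\mathbb R^p$.

**Definition 1.** The regressor $\Psi$ is *interval exciting* (IE) on $I$ if $Q=\int_I\Psi\Psi^T dt\succ0$.

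In that case $\theta=Q^{-1}\int_I\Psi y\,dt$, which is the principle behind finite-time estimators [8]. For continuous $\Psi$, IE means that its entries are linearly independent functions on $I$. We test this with a classical criterion.

**Lemma 1** (see [9]). *Analytic functions on a connected domain are linearly independent if and only if their Wronskian is not identically zero.*

For $v,w\in\mathbb C^2$ we write $v\cdot w=v_1w_1+v_2w_2$, without conjugation, and put $v^\perp=(-v_2,v_1)$ and $v\times w=v^\perp\cdot w$. We also write $\nu=\nu(\phi)=(\cos\phi,\sin\phi)$ and $\iota=\sqrt{-1}$.

## 3 Collision Avoidance Control for the Team

We use the model of [2]. There are $N\ge2$ robots with positions $x_i\in\mathbb R^2$, goals $g_i$ and gains $k_i>0$. The nominal control of robot $i$ is $\hat u_i=k_i(g_i-x_i)$. It is linear in the parameter
$$\theta_i=(k_ig_i,\,k_i)\in\mathbb R^3 .$$
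Given $\gamma>0$ and a safety margin $D>0$, put
$$a_{ij}=x_j-x_i,\qquad b_{ij}=\tfrac\gamma2\,(a_{ij}\cdot a_{ij}-D^2).$$
Every robot follows
$$\dot x_i=u_i=\arg\min_u\|u-\hat u_i\|^2\quad\text{subject to}\quad a_{ij}\cdot u\le b_{ij}\quad\forall j\ne i.\tag{1}$$
The configuration $x=(x_1,\dots,x_N)$ starts in $\Omega=\{x:\|a_{ij}\|>D\ \forall i\neq j\}$.

The *active set* of robot $i$ is $A_i=\{j\ne i:a_{ij}\cdot u_i=b_{ij}\}$, and $K_i=|A_i|$. The *interaction graph* has an edge $i\to j$ whenever $j\in A_i$.

## 4 Joint Identification Problem Formulation

Fix a horizon $T>0$ and the true parameters $\theta=(\theta_1,\dots,\theta_N)$. A tilde marks a competing explanation of the measurements. The following assumptions hold in sections 5 and 6.

**Assumption 1.** The observer knows $N$, $\gamma$, $D$ and the form of (1).

**Assumption 2.** The true goals are pairwise distinct.

Equal gains and symmetric arrangements of goals are allowed.

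**Definition 2.** Consider the trajectory starting from $x(0)$.

- $\theta_i$ is *identifiable from the team* if $\tilde x=x$ on $[0,T]$ implies $\tilde\theta_i=\theta_i$.
- $\theta_q$ is *locally identifiable from robot $i$* if $\tilde x_i=x_i$ on $[0,T]$ implies $\tilde\theta_q=\theta_q$ for all $(\tilde x(0),\tilde\theta)$ in some neighborhood of $(x(0),\theta)$.
- $\theta_i$ is *hidden* if every sufficiently small change of $\theta_i$ alone leaves $x$ unchanged on $[0,T]$.

In the second notion, all other initial positions, goals and gains may vary. If $\theta_i$ is hidden, no estimator can recover the goal or the gain, even when the other one is known.

## 5 Reduction using KKT conditions

A feasible $u_i$ solves (1) if and only if
$$\hat u_i-u_i=\sum_{j\in A_i}\mu_{ij}a_{ij}\quad\text{for some }\mu_{ij}\ge0.\tag{2}$$
By Carathéodory's theorem for cones, the multipliers can be supported on at most two linearly independent normals. With $m_{ij}=a_{ij}\cdot\hat u_i-b_{ij}$, the control is therefore one of
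$$u_i^{\emptyset}=\hat u_i,\qquad u_i^{\{j\}}=\hat u_i-\frac{m_{ij}}{a_{ij}\cdot a_{ij}}a_{ij},\qquad u_i^{\{j,l\}}=\frac{b_{il}a_{ij}^\perp-b_{ij}a_{il}^\perp}{a_{ij}\times a_{il}}.\tag{3}$$

**Lemma 2.** *On $\Omega$, any two active normals of a robot are linearly independent. The control is locally Lipschitz in $(x,\theta)$, and the flow $\varphi_t$ of (1) exists and remains in $\Omega$ for all $t\ge0$.*

*Proof.* The first claim is essentially [2, Lemma 4]. If $a_{il}=\lambda a_{ij}$ and both constraints are active, then $b_{il}=\lambda b_{ij}$. Hence $\lambda>0$ and
$$(\lambda-1)(\lambda\,a_{ij}\cdot a_{ij}+D^2)=0.\tag{4}$$
This gives $x_l=x_j$, so $l=j$.

The point $u=0$ is strictly feasible, so the minimizer is continuous in $(x,\theta)$. Near a given point, the active sets are thus subsets of the active sets at that point. The control is then a continuous selection of finitely many smooth functions (3), and such a selection is locally Lipschitz [10].

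Finally, $\dot b_{ij}=\gamma a_{ij}\cdot(u_j-u_i)\ge-2\gamma b_{ij}$, so $b_{ij}$ stays positive. Since $0$ is feasible, $\hat u_i\cdot u_i\ge\|u_i\|^2$. Hence $\|x_i-g_i\|$ does not increase, and solutions are bounded. ∎

Let $\mathbb K$ be the countable field generated by $\gamma$, $D$ and the coordinates of $\theta$. Call $x\in\mathbb C^{2N}$ *generic* if its coordinates are algebraically independent over $\mathbb K$. The other points form a countable union of proper algebraic sets. This union is null in both $\mathbb R^{2N}$ and $\mathbb C^{2N}$.

**Lemma 3.** *For almost every $x(0)\in\Omega$, the configuration $x(t)$ is generic at every rational $t\ge0$. At a generic $x\in\Omega$, all $K_i\le2$, and the interaction graph is constant near $(x,\theta)$.*

*Proof.* The inverse of $\varphi_t$ is locally Lipschitz, so it maps null sets to null sets. This proves the first claim.

For the second, choose $S\subset A_i$ with $|S|\le2$ that carries strictly positive multipliers in (2). Then $u_i=u_i^S$. For $l\notin S\cup\{i\}$, the function $a_{il}\cdot u_i^S-b_{il}$ is rational over $\mathbb K$. It is quadratic in $x_l$, with leading term $-\frac\gamma2\|x_l\|^2$, so it does not vanish at a generic point. Thus $A_i=S$. Positivity of the multipliers and strictness of the other constraints persist under small perturbations. ∎

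Now fix an interaction graph with all $K_i\le2$. Then (3) defines a rational vector field. We consider it for complex positions, parameters and times, ignoring all inequalities. Let $\mathcal R\subset\mathbb C^{2N}$ be the set where its denominators are nonzero.

Each $z=(x,\theta)\in\mathcal R\times\mathbb C^{3N}$ determines a holomorphic solution near $t=0$. Let $F_i(z)$ be the set of $\tilde z\in\mathcal R\times\mathbb C^{3N}$ for which $\tilde x_i(t)=x_i(t)$ near $t=0$.

**Definition 3.** Robot $i$ *reveals $\theta_i$* at $z$ if $\tilde\theta_i=\theta_i$ for all $\tilde z\in F_i(z)$ near $z$. It *reveals robot $j$* at $z$ if all $\tilde z\in F_i(z)$ near $z$ belong to $F_j(z)$.

The next lemma lets us check these properties at convenient complex configurations, which need not be safe. Its use of Taylor coefficients and generic points comes from algebraic identifiability theory [11].

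**Lemma 4.** *Suppose that one of the properties in Definition 3 holds at $(x,\theta)$ for all $x$ in a nonempty open subset of $\mathcal R$. Then it holds at $(x,\theta)$ for every generic $x$.*

*Proof.* The Taylor coefficients of $x_i(t)$ are rational functions of $z$ over $\mathbb K$, regular on $\mathcal R\times\mathbb C^{3N}$. Hence $F_i(z)$ is Zariski closed there. Let $G(z)$ be $\{\tilde z:\tilde\theta_i=\theta_i\}$ or $F_j(z)$, as appropriate. The property says that $z$ is outside the closure of the constructible set $F_i(z)\setminus G(z)$. For complex constructible sets, the Euclidean and Zariski closures agree [12, §I.10].

It follows that the property is preserved by field automorphisms of $\mathbb C$ fixing $\mathbb K$. Any two generic points are related by such an automorphism: extend their coordinates to transcendence bases, match the bases, and extend to the algebraic closure. The given open set contains a generic point, which completes the proof. ∎

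Robot $i$ and the robots reachable from it form an autonomous subsystem. We discard all other robots when proving that robot $i$ reveals something.

## 6 Analysis by the Number of Active Constraints

We will see that a robot with at most one active constraint reveals its parameters. A robot with two active constraints hides its parameters, but it can still reveal its neighbors.

### 6.1 No active constraints, i.e. $K_i=0$

**Theorem 5.** *Let $x\in\Omega$ be generic with $K_i=0$. Among explanations in which robot $i$ has no active constraint, its motion on any short interval starting at $x$ determines $\theta_i$. In particular, robot $i$ reveals $\theta_i$.*

*Proof.* Two such explanations satisfy $\tilde k_i\tilde g_i-k_ig_i=(\tilde k_i-k_i)x_i(t)$. Genericity gives $x_i\ne g_i$, so $x_i(t)$ is not constant. Both sides must therefore vanish. ∎

### 6.2 One active constraint, i.e. $K_i=1$

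Let $A_i=\{j\}$, and abbreviate $a=a_{ij}$, $b=b_{ij}$ and $m=m_{ij}$. From (3),
$$a\times\dot x_i=\Psi\cdot\theta_i,\qquad\Psi=(a^\perp,\,-a\times x_i).\tag{5}$$
The Wronskian $W=\det(\Psi,\dot\Psi,\ddot\Psi)$ is a rational function of $x$ over $\mathbb K$. By Lemma 1, it is nonzero at every generic point as soon as the entries of $\Psi$ are linearly independent along one complex solution.

At a zero of $m$, the robot's velocity equals its nominal control. Such a time need not occur in the observation window. However, two motions that agree in the window also agree after analytic continuation. We therefore look for zeros of $m$ in complex time. The use of branching in complex time goes back to work on integrability, for example Ziglin's [13].

**Lemma 6.** *Suppose that $A_i=\{j\}$ and $A_j\neq\emptyset$. Some complex solution with parameters $\theta$ can be continued within $\mathcal R$ along three paths to simple zeros of $m$ at which the three values of $\Psi$ are linearly independent.*

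*Proof.* **Step 1: a limit in which $j$ is fast and $i$ is slow.** Put the origin at $g_i$. For a vector $w\in\mathbb R^2$ to be chosen, substitute
$$t=\varepsilon s,\qquad x_i=-w/k_i+\varepsilon\xi,\qquad x_j=x_i+a,\qquad x_l=X_l/\varepsilon\quad(l\ne i,j).$$
Choose real initial values $X_l$ so that these points and $0$ are distinct, with no three collinear. Writing $U_q=\varepsilon u_q$ for $q\ne i$ and using a prime for $d/ds$, we get
$$\xi'=u_i,\qquad a'=U_j-\varepsilon u_i,\qquad X_l'=\varepsilon U_l.\tag{6}$$

The right side extends holomorphically to $\varepsilon=0$ wherever
$$a\cdot a\ne0\quad\text{and}\quad a\times X_l\neq0\ \text{ for all }l.\tag{7}$$
To see this, note first that $\hat u_i=w-\varepsilon k_i\xi$ and all $\varepsilon\hat u_q$ are polynomial in the new variables. For an edge $q\to n$ with $\{q,n\}\ne\{i,j\}$, write the constraint as
$$(\varepsilon a_{qn})\cdot U_q=\varepsilon^2b_{qn}.$$
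Its coefficients are polynomial, and its limiting normal is real and nonzero. An edge $j\to i$ gives $-a\cdot U_j=\varepsilon b$. Two limiting normals of the same robot are independent, except when $A_l=\{i,j\}$. In that case, replace one of its constraints by the difference of the two:
$$a\cdot U_l=\tfrac\gamma2\,a\cdot\big(\varepsilon(x_i+x_j)-2X_l\big).$$
The limiting normals become $a$ and $-X_l$, which are independent by (7).

At $\varepsilon=0$ the $X_l$ are constant, and
$$a'=U_j,\qquad\xi'=w-\frac{m}{a\cdot a}a,\qquad m=a\cdot w-\tfrac\gamma2(a\cdot a-D^2).\tag{8}$$

**Step 2: what is needed from the limit.** We will find a solution of (8), continued subject to (7), with the following properties:

- The function $m$ has simple zeros at two values $a_1,a_2$ of $a$, with $a_1\times a_2\ne0$.
- Some path returns $a$ to $a_1$ and changes $\xi$ by a vector $\omega$, with $a_1\times\omega\neq0$.

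For $\varepsilon\ne0$, a constant invertible linear map takes $\Psi$ to $(a^\perp,a\times\xi)$. Evaluate the latter vector in the limit at the two visits to $a_1$ and at $a_2$. The resulting determinant is
$$\pm(a_1\times\omega)(a_1\times a_2)\ne0.$$
The paths are compact and (6) is holomorphic in $\varepsilon$. Hence the continuations, the simple zeros and the nonzero determinant persist for small $\varepsilon\ne0$. It remains to establish the two properties.

**Step 3: the case $i\notin A_j$.** Here $U_j=v$ is a real constant in the limit. It is nonzero because $X_l\cdot v=\frac\gamma2\|X_l\|^2$ for $l\in A_j$. Take $w=0$ and $a=c+sv$, with $c$ real, $c\perp v$ and $0<\|c\|<D$.

The zeros of $m$ are the two transversal intersections $a_1,a_2$ of this line with the circle $\|a\|=D$. They are not parallel. By varying $\|c\|$, we make them satisfy (7). Moreover,
$$\xi'=\tfrac\gamma2\Big(1-\frac{D^2}{a\cdot a}\Big)a$$
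has a simple pole at $s_*=\iota\|c\|/\|v\|$. Take a loop around this pole alone, avoiding the finitely many points where (7) fails. Its increment $\omega$ is a nonzero multiple of $a(s_*)$. Since $\omega\cdot\omega=0$ and $a_1\cdot a_1\ne0$, we have $a_1\times\omega\ne0$.

**Step 4: the case $i\in A_j$.** Now $a\cdot U_j=0$ in the limit, so we take $a=r\nu(\phi)$ with $r=2D$. We first arrange that
$$ds=(c\cdot\nu)\,d\phi\quad\text{for a constant }c\in\mathbb C^2\setminus\{0\}.\tag{9}$$
If $A_j=\{i,l\}$, this follows from $X_l\cdot a'=\frac\gamma2\|X_l\|^2$, with $c$ parallel to $X_l^\perp$.

If $A_j=\{i\}$, only two robots remain. Choose axes so that $g_j=(\ell,0)$, where $\ell>0$ by Assumption 2. Complex rotations preserve the form of (3), the value of $m$ and the independence of the values of $\Psi$. Before making the substitution of Step 1, we may therefore rotate $g_j$ to
$$\tfrac\ell2\big(\varepsilon^{-1}+\varepsilon,\ -\iota(\varepsilon^{-1}-\varepsilon)\big),$$
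and rotate back at the end. Then $\varepsilon\hat u_j$ is still polynomial, with limit $\frac{k_j\ell}2(1,-\iota)$. Its component along $\nu^\perp$ gives $r\phi'=-\iota\frac{k_j\ell}{2}e^{-\iota\phi}$. This is (9) with $c$ parallel to $(1,\iota)$.

In both cases $c\cdot\nu\neq0$ wherever (7) holds. Also $b>0$ is constant and $m=r\,\nu\cdot w-b$. If $r\|w\|>b$, then $m$ has two simple real zeros on the circle, and they are not antipodal. Rotate $w$ so that both satisfy (7) and $a_1\times c\ne0$.

Let $\phi$ increase by $2\pi$, making small complex detours where (7) fails. The integrand below is entire, so the detours do not affect the increment
$$\omega=\int_0^{2\pi}\Big[(\nu^\perp\cdot w)\nu^\perp+\frac br\nu\Big](c\cdot\nu)\,d\phi=\frac{\pi b}{r}\,c.$$
The first term integrates to zero because it changes sign under $\phi\mapsto\phi+\pi$. Hence $a_1\times\omega\ne0$. ∎

An unconstrained neighbor needs a different argument, which we will reuse for two active constraints.

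**Lemma 7.** *Let $j\in A_i$, with $K_i\in\{1,2\}$, and suppose that $i$ lies on no directed cycle. The other robots reachable from $i$ then move autonomously. Fix a solution for them through a point where their denominators are nonzero at $t=0$. Suppose there are functions $t(\sigma)$ and $x_i(\sigma)$, holomorphic near $\sigma=0$, such that:*

1. *$t(\sigma)$ has a zero of order exactly two at $0$;*
2. *for small $\sigma\ne0$, they give a solution of robot $i$'s equation within $\mathcal R$;*
3. *the vector $n=u_i-\gamma a_{ij}$ satisfies $\sigma n=n_0+\sigma n_1+O(\sigma^2)$, with $n_0\times n_1\ne0$.*

*Then robot $i$ reveals robot $j$ at every generic configuration.*

*Proof.* Change the local coordinate so that $t=\sigma^2$. This preserves the third condition. Start at a small $\sigma_0\ne0$ and go once around the circle $|t|=|\sigma_0|^2$. The other robots return to their positions, whereas $n$ becomes $n^*=n(-\sigma_0)$, and $n\times n^*\ne0$.

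By continuous dependence, the same holds for all nearby initial data and parameters, with the other robots holomorphic on a fixed disc containing the circle. Fix such a point $z=(x,\theta)$, and let $\tilde z\in F_i(z)$ be close to it. The difference $\delta=\tilde x_j-x_j$ is small and single-valued on the disc. Subtracting the two active constraints, and then continuing around the circle, gives
$$\delta\cdot\big(n-\tfrac\gamma2\delta\big)=0,\qquad\delta\cdot\big(n^*-\tfrac\gamma2\delta\big)=0.$$
Near the starting time, the two vectors in parentheses are independent. Thus $\delta\equiv0$, and Lemma 4 applies. ∎

**Theorem 8.** *Let $x\in\Omega$ be generic with $A_i=\{j\}$. Then $W(x)\ne0$, so the joint regressor (5) is IE on every short interval starting at $x$. Moreover, robot $i$ reveals both $\theta_i$ and robot $j$.*

*Proof.* (a) Suppose that $A_j\ne\emptyset$. A linear relation between the entries of $\Psi$ would survive analytic continuation. Lemma 6 therefore gives $W(x)\ne0$.

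The conclusion of Lemma 6 holds on an open set of initial configurations. Take $z$ with its configuration in this set, and let $t_1,t_2,t_3$ be the zeros on their respective branches. If $\tilde z\in F_i(z)$ is close to $z$, its solution continues along the same paths. By the identity theorem, $\tilde x_i=x_i$ along them. At each $t_h$ we have $\dot x_i=\hat u_i$, so (5) gives
$$\tilde\Psi(t_h)\cdot\tilde\theta_i=\tilde a\times\dot x_i=\tilde a\times\hat u_i=\tilde\Psi(t_h)\cdot\theta_i,\qquad h=1,2,3.$$
The vectors $\tilde\Psi(t_h)$ are independent by continuity. Hence $\tilde\theta_i=\theta_i$. By Lemma 4, robot $i$ reveals $\theta_i$ at every generic configuration.

Return to the given $x$. With the nominal control determined, we recover the neighbor as in [5, Theorem IV.1]. The vector $\hat u_i-\dot x_i$ is nonzero and parallel to both $a$ and $\tilde a$. Thus $\tilde a=\lambda a$, with $\lambda$ close to $1$. Both constraints are active, so (4) holds and forces $\lambda=1$.

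(b) Suppose that $A_j=\emptyset$. Choose the solution of robot $j$ with $x_j(0)=g_i$. By Assumption 2, $u_j(0)\ne0$. Write $a=r\nu(\phi)$ and $\kappa=\gamma D^2/2$. With $r$ as the independent variable, the equation of robot $i$ becomes
$$\frac{dt}{dr}=\frac{r}{r\,\nu\cdot u_j-b},\qquad\frac{d\phi}{dr}=\frac{\nu^\perp\cdot(u_j-\hat u_i)}{r\,\nu\cdot u_j-b}.$$
The denominator equals $\kappa$ at $r=0$, so this system is holomorphic there. Solve it with $t(0)=0$ and $\nu(\phi(0))\perp u_j(0)$. Then
$$t=\frac{r^2}{2\kappa}+O(r^3),\qquad\frac{d\phi}{dr}(0)\ne0,$$
and, since $\nu^\perp\cdot\hat u_i=O(r^2)$,
$$r\,n=-\big(\kappa+\tfrac\gamma2r^2\big)\nu+r(\nu^\perp\cdot\hat u_i)\nu^\perp=-\kappa\,\nu(\phi(r))+O(r^2).$$
Lemma 7 with $\sigma=r$ shows that robot $i$ reveals robot $j$.

Suppose that $\Psi\cdot(p,k)\equiv0$ along this solution, for constants $p\in\mathbb C^2$ and $k\in\mathbb C$. Then $\nu\times(p-kx_j(t))=0$. Each small $t\ne0$ corresponds to two values of $r$, and their directions $\nu$ are independent. Hence $p=kx_j(t)$. As $x_j$ is not constant, $(p,k)=0$. This proves $W(x)\ne0$.

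Finally, at the given $x$, every nearby $\tilde z\in F_i(z)$ has the same $x_i$ and $x_j$. Equation (5) gives $\Psi\cdot(\tilde\theta_i-\theta_i)\equiv0$, so $\tilde\theta_i=\theta_i$. ∎

The nonzero Wronskian also determines the effect of measurement errors.

**Theorem 9.** *Let $x\in\Omega$ be generic with $A_i=\{j\}$. There are a real neighborhood $\mathcal U$ of $(x,\theta)$ and constants $C,\tau_0>0$ such that the following hold for $0<\tau\le\tau_0$ and $0<\rho\le\tau^3$.*

*(a) If $\tilde z\in\mathcal U$ reproduces $x_i$ and $x_j$ within $\rho$ on $[0,\tau]$, then $\|\tilde\theta_i-\theta_i\|\le C\rho/\tau^3$.*

*(b) Some $\tilde z\in\mathcal U$ reproduces all positions within $\rho$ on $[0,\tau]$ and has $\|\tilde\theta_i-\theta_i\|=\rho/(C\tau^3)$.*

*Proof.* Choose $\mathcal U$ and $\tau_0\le1$ so that all these solutions stay in a compact neighborhood where the graph is constant. Put $\eta=\tilde\theta_i-\theta_i$.

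(a) Subtracting the two versions of (5) gives $\Psi\cdot\eta=a\times\frac d{dt}(\tilde x_i-x_i)+O(\rho)$. Integration by parts yields $\int_0^t\Psi\cdot\eta=O(\rho)$ on $[0,\tau]$. Since $W(x)\ne0$, the cubic Taylor polynomial of this integral has a coefficient vector of norm at least a constant times $\|\eta\|$. By equivalence of norms on cubics, the supremum of the integral's absolute value is at least $\|\eta\|(c_1\tau^3-c_2\tau^4)$, with $c_1>0$. Reducing $\tau_0$ proves (a).

(b) Keep $x$ and all other parameters fixed, and choose $\eta$ orthogonal to $\Psi(0)$ and $\dot\Psi(0)$. Along the true trajectory, the two vector fields differ only in the component of robot $i$, by
$$(\Psi\cdot\eta)\,a^\perp/\|a\|^2=O(\|\eta\|t^2).$$
By Grönwall's inequality, the trajectories differ by $O(\|\eta\|\tau^3)$. Take $\|\eta\|=\rho/(C\tau^3)$ with $C$ large. ∎

### 6.3 At least two active constraints, i.e. $K_i\ge2$

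The last formula in (3) does not contain $\theta_i$. This alone does not rule out identification, because the signs of the multipliers still restrict $\theta_i$ [3]. We show that, on almost every trajectory, these restrictions leave a whole neighborhood of $\theta_i$.

**Theorem 10.** *For almost every $x(0)\in\Omega$, if $K_i\ge2$ throughout $[0,T]$, then $\theta_i$ is hidden.*

*Proof.* For distinct $i,j,l$, put $f_{jl}=a_{il}\cdot u_i^{\{j\}}-b_{il}$. For fixed $v$, the function $a\mapsto a\cdot v-\frac\gamma2(\|a\|^2-D^2)$ has nonzero gradient on its zero set, since there $a\cdot(v-\gamma a)=-\frac\gamma2(\|a\|^2+D^2)$. Hence $f_{jl}$ has nonzero gradient in $x_l$ on its zero set, and $m_{ij}$ has nonzero gradient in $x_j$ on its zero set.

Thus $H_{jl}=\{f_{jl}=0\}$ is a smooth hypersurface. Neither $m_{ij}$ nor $f_{jn}$, for $n\notin\{i,j,l\}$, depends on $x_l$. Therefore $\{f_{jl}=m_{ij}=0\}$ and $\{f_{jl}=f_{jn}=0\}$ are submanifolds of codimension two.

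Almost every trajectory has the following three properties.

1. It is outside all $H_{jl}$ at times $0$ and $T$. This follows as in Lemma 3.
2. It avoids these submanifolds of codimension two. Indeed, the locally Lipschitz map $\Phi(t,y)=\varphi_{-t}(y)$ sweeps them into sets of Hausdorff dimension at most $2N-1$.
3. It is never tangent to an $H_{jl}$.

For the third property, restrict $\Phi$ to its open domain in $\mathbb R\times H_{jl}$. If the closed-loop field $u(y)$ is tangent to $H_{jl}$, choose a curve $y(h)$ in $H_{jl}$ with $y(h)=\varphi_h(y)+o(h)$. Then $\Phi(t+h,y(h))=\Phi(t,y)+o(h)$. The Jacobian of $\Phi$ therefore vanishes at every such point where $\Phi$ is differentiable. By Rademacher's theorem and the area formula [14], the tangency points have a null image.

Take a trajectory with these properties and with $K_i\ge2$ throughout. Suppose that at some time $\hat u_i-u_i$ is a nonnegative multiple of a single active normal $a_{ij}$. Then $u_i=u_i^{\{j\}}$, and $f_{jl}=0$ for another active $l$. By the three properties, this time is interior, $m_{ij}>0$, every other $f_{jn}$ is negative, and $f_{jl}$ changes sign. At nearby times with $f_{jl}<0$, the KKT conditions give $A_i=\{j\}$. This is a contradiction.

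Let $I_{jl}\subset[0,T]$ be the set of times at which $j$ and $l$ are active and $\hat u_i-u_i$ is a nonnegative combination of $a_{ij}$ and $a_{il}$. These sets cover $[0,T]$. By Lemma 2 they are compact, and the two coefficients are continuous on them. We have just shown that neither coefficient vanishes, so they have a positive lower bound.

After any sufficiently small change of $\theta_i$, the same $u_i(t)$ therefore still satisfies (2) for all $t\in[0,T]$. The same $x(t)$ solves the perturbed system, and it is the only solution by Lemma 2. ∎

**Theorem 11.** *Let $x\in\Omega$ be generic with $A_i=\{j,l\}$. If $i$ lies on no directed cycle, then robot $i$ reveals robots $j$ and $l$.*

*Proof.* By symmetry it suffices to verify the conditions of Lemma 7 for $j$. Choose a real solution of the other robots for which $d=x_j-x_l$ satisfies $\|d(0)\|>2D$. Put
$$\Delta=a_{ij}\times a_{il},\qquad p=b_{il}a_{ij}^\perp-b_{ij}a_{il}^\perp,$$
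so that $u_i=p/\Delta$. Solve the holomorphic system $dt/d\sigma=\Delta$, $dx_i/d\sigma=p$, starting at $t=0$ with $x_i$ at the midpoint of $x_j$ and $x_l$.

At that point $b_{ij}=b_{il}=:b_0>0$, and
$$\Delta=0,\qquad p=b_0d^\perp,\qquad d\Delta/d\sigma=-b_0\|d\|^2\ne0.$$
Thus $t(\sigma)$ has a double zero, and we obtain a solution for small $\sigma\ne0$. The vector $\sigma n$ is holomorphic, and $n_0$ is a nonzero multiple of $d(0)^\perp$.

Subtracting the two active constraints gives $d\cdot n=-\frac\gamma2\,d\cdot d$. Since $d=d(0)+O(\sigma^2)$, we get $d(0)\cdot n_1\ne0$. Hence $n_0\times n_1\ne0$. ∎

### 6.4 Switching active sets

We can now combine the cases.

**Theorem 12 (main result).** *Fix $N\ge2$, constants $\gamma,D,T>0$, arbitrary positive gains and pairwise distinct goals in the plane. For almost every $x(0)\in\Omega$, the following are equivalent for every robot $i$:*

*(a) Robot $i$ has at most one active constraint at some $t\in[0,T]$.*

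*(b) $\theta_i$ is identifiable from the team.*

*(c) $\theta_i$ is locally identifiable from robot $i$.*

*(d) $\theta_i$ is not hidden.*

*For the same initial configurations, suppose that the interaction graph is constant on an open subinterval of $[0,T]$ and contains a directed path from $i$ to a robot $q$ with $K_q\le1$. Suppose also that no robot on this path with two active constraints lies on a directed cycle. Then $\theta_q$ is locally identifiable from robot $i$.*

*Proof.* Remove the null sets of Lemma 3 and Theorem 10. Each of (b) and (c) implies (d) by definition, and (d) implies (a) by Theorem 10.

Assume (a). Inactive constraints stay inactive for a short time, so $K_i\le1$ at some rational $t_0\in(0,T)$. The configuration $x(t_0)$ is generic, and the graph is constant near $z=(x(t_0),\theta)$.

Any explanation with the same team trajectory has the same velocities, and hence the same active sets. If $K_i=0$, Theorem 5 gives $\tilde\theta_i=\theta_i$. If $K_i=1$, then $\Psi\cdot(\tilde\theta_i-\theta_i)=0$ near $t_0$, and Theorem 8 gives the same conclusion. This proves (b).

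Next let $(\tilde x(0),\tilde\theta)$ be close to $(x(0),\theta)$, with $\tilde x_i=x_i$ on $[0,T]$. By Lemma 2, $\tilde z=(\tilde x(t_0),\tilde\theta)$ is close to $z$. Both trajectories therefore have the same graph near $t_0$, so $\tilde z\in F_i(z)$. Theorems 5 and 8 give (c).

For the last claim, choose a rational $t_0$ in the given subinterval. By Theorems 8 and 11, each robot on the path reveals the next one. Hence $F_i(z)\subset F_q(z)$ near $z$. Robot $q$ reveals $\theta_q$ by Theorem 5 or 8, and the argument for (c) completes the proof. ∎

## 7 Worked Examples

In all three examples $\gamma=D=1$, all gains equal $1$, and $T$ is small enough that the active sets stay constant with positive multipliers.

*The null set is needed.* Take $x_2(0)=g_2=0$, $x_1(0)=(2,0)$ and $g_1=(-2,1)$. Robot 2 stays at rest, and $m_{12}=13/2$ initially, so $A_1=\{2\}$. The bearing rotates, and either the goal or the gain can be identified when the other is known. However, $a=-x_1$, so the last entry of $\Psi$ is identically zero. A small change of $k_1$ that preserves $k_1g_1$ leaves the motion unchanged. The separate conditions of [2] therefore do not imply joint identifiability.

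*The assumption on the goals is needed.* Take $g_1=g_2=0$, with $x_1(0)$ near $(4,0)$ and $x_2(0)$ near $(2,0)$. Then $A_1=\{2\}$ and $A_2=\emptyset$. We have $a\times\dot a=a\times(\hat u_2-\hat u_1)=0$, so the bearing is constant. Moving $g_1$ slightly along this bearing does not change the motion. Identification thus fails on an open set of initial configurations.

*A robot can hide its own task and expose those of others.* Take $x_1(0)=(0,0)$, $x_2(0)=(1,1)$, $x_3(0)=(-1,1)$ and $g_i=x_i(0)+(0,1)$. Robots 2 and 3 are unconstrained. Initially $u_1=(0,\frac12)$ and $\hat u_1-u_1=\frac14(a_{12}+a_{13})$, so $A_1=\{2,3\}$. Keep these goals fixed. By Theorem 12, for almost every nearby initial configuration, $\theta_1$ is hidden even from an observer of the whole team. Yet the positions of robot 1 alone locally determine $\theta_2$ and $\theta_3$.

## 8 Conclusions

For planar teams with distinct goals and almost every initial configuration, a robot's goal and gain are identifiable on a given horizon exactly when it has at most one active constraint at some instant. The team supplies the necessary excitation itself, and the robot's own trajectory suffices for local identification. Interactions can protect a robot's parameters, but they can also disclose the parameters of robots that are never measured.

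Three questions remain. Our results from a single measured robot are local, and we have not excluded distant explanations of the same motion. We have not shown that a robot with two active constraints reveals its neighbors when it lies on a directed cycle. Finally, the corresponding problem in three dimensions is not treated here.
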